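# k-fold unions of concept classes with a forbidden trace

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that if a concept class avoids an acyclic pattern on $p$ points as a trace, then its $k$-fold union has VC dimension at most $(p-1)k$. This bound is exact for every $k$ when the pattern is connected, whereas avoiding a pattern with a cycle still allows $\Omega(k\log k)$. When the $k$ concepts may come from different classes, each avoiding the pattern, the bound $(p-1)k$ holds if the members of the pattern are pairwise disjoint, and every other pattern allows $\Omega(k\log k)$.

Keywords: combinatorial problems, VC dimension, union of concepts, forbidden configuration, hypertree, girth

## 1 Introduction

Unions of $k$ concepts from a class of Vapnik-Chervonenkis (VC) dimension $d$ have VC dimension $O(dk\log k)$ [2, 10]. Eisenstat and Angluin [7] proved that the logarithm is necessary for $d\ge5$, but that the bound drops to $k$ for $d=1$. Eisenstat [6] closed the gap with a class of VC dimension 2 attaining $\Omega(k\log k)$, and Csikós, Mustafa and Kupavskii [4] later attained $\Omega(dk\log k)$ with halfspaces in $\mathbf R^d$, $d\ge4$. Eisenstat also compared the case $d=1$ with a theorem of Wenocur and Dudley [15], which gives the bound $k$ for concepts drawn from $k$ *different* chains. He showed by a three-point example that the two theorems cannot be merged.

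Each of these hypotheses forbids a single finite pattern as a trace. A chain avoids $\{\{1\},\{2\}\}$, a class of VC dimension 1 avoids the power set of two points, and a class of VC dimension 2 avoids the power set of three points. Forbidden patterns are well studied as a way of bounding the number of concepts [1]. We ask which of them remove the logarithm from the bound on unions, a question that does not appear to have been considered.

We answer it for all patterns, and the three above turn out to represent the only three types. Fix a pattern on $p$ points, and draw one concept from each of $k$ classes that avoid it, at most $m\le k$ of the classes being distinct. The largest possible VC dimension of the resulting unions is

* at most $(p-1)k$, if the members of the pattern are pairwise disjoint;
* $\Theta(k\log 2m)$, if the pattern is acyclic but two of its members meet;
* $\Theta(k\log 2k)$, if the pattern has a cycle.

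For a single class and any acyclic pattern we prove the bound $(p-1)k$, which is attained for every $k$ if the pattern is connected. For a disconnected acyclic pattern we determine the coefficient of $k$. The bound in the first case above is attained for $m=k$ whenever the members cover all $p$ points. The theorems on VC dimension 1 and on chains are instances of these bounds with $p=2$. For larger $p$ the classes can have VC dimension $p-1$, where the general estimate is only $O(pk\log k)$.

The embedding argument for acyclic patterns adapts the greedy-coloring proof, due to Gyárfás and Lehel [9], of Loh's theorem [11] that a uniform hypergraph of chromatic number greater than $t$ contains every hypertree of the same uniformity with $t$ edges. Here concepts have arbitrary sizes, and giving each color its own size threshold yields the exact constant. The argument for different classes rests on a lemma about transversals. The lower bounds use the greedy covering scheme of [6, 7].

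## 2 Definitions

By a *class* on $X$ we mean a nonempty family of subsets of $X$, called its *concepts*. The *trace* of a class $\mathcal C$ on $Y\subseteq X$ is $\{C\cap Y:C\in\mathcal C\}$. If the trace is $2^Y$, then $\mathcal C$ *shatters* $Y$, and $\mathrm{VCdim}(\mathcal C)$ is the supremum of the sizes of finite shattered sets. For classes on a common set, write
$$\mathcal C_1\vee\cdots\vee\mathcal C_k=\{C_1\cup\cdots\cup C_k:C_i\in\mathcal C_i\},$$
and write $\mathcal C^{k\cup}$ when every $\mathcal C_i$ equals $\mathcal C$. Taking traces commutes with this operation.

A *pattern* is a class $\mathcal F$ on a set $P$ of $p\geq1$ points, with $p$ finite. We call its concepts *members*. A class $\mathcal C$ on $X$ *contains* $\mathcal F$ if there is an injection $\varphi:P\to X$ such that for every $A\in\mathcal F$, some $C\in\mathcal C$ satisfies $C\cap\varphi(P)=\varphi(A)$. Otherwise $\mathcal C$ *avoids* $\mathcal F$. In that case its subclasses and traces avoid $\mathcal F$ too, and $\mathrm{VCdim}(\mathcal C)\le p-1$.

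A *cycle of length* $r\ge2$ in a class consists of distinct points $x_1,\dots,x_r$ and distinct concepts $C_1,\dots,C_r$ with $x_i,x_{i+1}\in C_i$, indices taken modulo $r$. The *girth* is the least length of a cycle. A class is *acyclic* if it has no cycle, that is, if its incidence graph is a forest. It is *disjoint* if its concepts are pairwise disjoint. A class that contains a pattern with a cycle of length $r$ has such a cycle itself, and a disjoint class contains only disjoint patterns.

The *components* of a pattern are the parts of the finest partition of $P$ that splits no member. A pattern with one component is *connected*.

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. By Sauer's lemma [12], a class of VC dimension at most $d$ on $n$ points has at most $(n+1)^d$ concepts, and at most $(en/d)^d$ when $n\ge d\ge1$.

## 3 Construction

This section supplies the two superlinear lower bounds. Girth greater than 2 means that distinct concepts share at most one point, so the case $g=2$ of Theorem 1 corresponds to the construction in [6].

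**Theorem 1.** *For every integer $g\ge2$, there is a class $\mathcal C$ of girth greater than $g$ such that $\mathrm{VCdim}(\mathcal C^{k\cup})\ge\lfloor k\log k/(14g)\rfloor$ for all sufficiently large $k$. Conversely, for fixed $g$, every class of girth greater than $g$ satisfies $\mathrm{VCdim}(\mathcal C^{k\cup})\le(1+o(1))\,k\log k/\lfloor g/2\rfloor$.*

**Theorem 2.** *For all sufficiently large $k$, there are disjoint classes $\mathcal C_1,\dots,\mathcal C_k$, each containing $\emptyset$, such that $\mathrm{VCdim}(\mathcal C_1\vee\cdots\vee\mathcal C_k)\ge\lfloor k\log k/30\rfloor$.*

### 3.1 Framework

Fix $0<\delta\le1/4$, and let $n$ be sufficiently large in terms of $\delta$. Put $J=\lceil\log\log n\rceil$ and $m_0=\lfloor n/\log n\rfloor$, and for $j\in[J]$ put
$$\ell_j=\left\lfloor\frac{\delta\log n}{j+1}\right\rfloor,\qquad m_j=\left\lfloor\frac{2^{-j}n}{\ell_j}\right\rfloor+1 .$$
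Then $2\le\ell_j\le\log n$, $\ \ell_j\ge\delta\log n/(2j+2)$, and $2^{-j}\ge1/(2\log n)$.

**Definition 3.** A set $R\subseteq[n]$ is *$j$-large* if $|R|\ge2^{-j}n$. To *peel* a set $S\subseteq[n]$, start with $R=S$. For $j=1,\dots,J$ in turn, remove $\ell_j$ points at a time from $R$ for as long as $R$ is $j$-large. Each such removal is a *step of scale $j$*. Finally, remove the remaining points one by one.

**Lemma 4.** *Every peeling has at most $m_j$ steps of scale $j$ and at most $m_0$ final steps. Moreover, $m_0+\cdots+m_J\le7n/(\delta\log n)$.*

*Proof.* Scale $j$ begins with $|R|\le2^{1-j}n$ and ends as soon as $|R|<2^{-j}n$. After scale $J$, fewer than $n/\log n$ points remain. Since $\sum_{j\ge1}(j+1)2^{-j}=3$,
$$m_0+\cdots+m_J\le\frac n{\log n}+J+\frac{6n}{\delta\log n}\le\frac{7n}{\delta\log n}.$$
□

**Lemma 5.** *If $U,R\subseteq[n]$ and $|U\cap R|\ge2^{-j-1}n+\ell_j$, then a uniformly random $\ell_j$-subset of $U$ lies in $R$ with probability at least $n^{-\delta}$.*

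*Proof.* Draw the points one at a time. Whatever the earlier draws were, the next point lies in $R$ with probability at least $2^{-j-1}$, and $2^{-(j+1)\ell_j}\ge n^{-\delta}$. □

In particular, Lemma 5 applies when $U=[n]$ and $R$ is $j$-large.

### 3.2 Classes of large girth

*Proof of Theorem 1.* We use the deletion method, in the manner of Erdős and Hajnal [8]. Let $\delta=1/(2g)$ and $N=\lceil n^{1+2\delta}\rceil$. For each $j\in[J]$, sample $N$ uniformly random $\ell_j$-subsets of $[n]$, all independently.

Fix $j$ and a $j$-large set $R$. By Lemma 5, the number of samples of scale $j$ inside $R$ is binomial with mean at least $n^{1+\delta}$. By the Chernoff bound, it is less than $n^{1+\delta}/2$ with probability at most $\exp(-n^{1+\delta}/8)$. There are at most $J2^n$ pairs $(j,R)$, so with probability $1-o(1)$ this happens for none of them.

Now count cycles, regarding different samples as distinct even if they are equal as sets. A sample contains two given points with probability at most $(\log n/n)^2$. The expected number of cycles of length at most $g$ is therefore at most
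$$\sum_{r=2}^g n^r(JN)^r\left(\frac{\log n}{n}\right)^{2r}\le g\left(2Jn^{2\delta}\log^2n\right)^g=o(n^{1+\delta}).$$
By Markov's inequality, some outcome has fewer than $n^{1+\delta}/2$ such cycles and also has the property in the previous paragraph.

Delete one sample from each of these cycles. Then add the empty set and all singletons, which lie on no cycle. The resulting class $\mathcal C_n$ has girth greater than $g$, and every $j$-large set contains a concept of size $\ell_j$. Every subset of $[n]$ can thus be peeled by removing concepts. By Lemma 4, $\mathcal C_n^{k\cup}$ shatters $[n]$ whenever $k\ge14gn/\log n$. For large $k$, this condition holds with $n=\lfloor k\log k/(14g)\rfloor$, since then $n\ge k$. Place the classes $\mathcal C_n$ on disjoint sets of points and let $\mathcal C$ be their union.

For the converse, suppose that $\mathcal C^{k\cup}$ shatters $n\ge k$ points, and pass to the trace on these points. Its girth still exceeds $g$. Choose a pair of points from each concept of size at least 2. The pairs are distinct, and they form a graph with no cycle of length at most $2h$, where $h=\lfloor g/2\rfloor$.

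This graph has at most $n^{1+1/h}+n$ edges. Otherwise it would have a subgraph of minimum degree greater than $n^{1/h}+1$, in which a breadth-first search to depth $h$ would reach more than $n$ vertices. So there are at most $4n^{1+1/h}$ concepts, and counting unions gives $2^n\le(4en^{1+1/h}/k)^k$. Hence
$$\frac nk\le\frac{\log k}h+2\log\frac nk+\log(4e),$$
which implies the claim. □

### 3.3 Disjoint classes

*Proof of Theorem 2.* Let $\delta=1/4$ and $b=\lceil2\sqrt n\rceil$. To form a random class of scale $j$, cut a uniformly random ordering of $[n]$ into consecutive blocks of size $\ell_j$, discard any incomplete block, and add the empty set. Form $m_j+b$ such classes for each $j\in[J]$, all independently.

Say that a class *misses* $R$ if none of its blocks lies in $R$. Let $R$ be $j$-large, and expose the first $a=\lfloor2^{-j-1}n/\ell_j\rfloor$ blocks of a class of scale $j$ one at a time. Before each block, at least $2^{-j-1}n+\ell_j$ points of $R$ are unused. Since $a\ge n/(4\log^2n)-1$, Lemma 5 shows that the class misses $R$ with probability at most
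$$(1-n^{-1/4})^a\le e^{-\sqrt n}.$$
As $m_j+b\le n$, the probability that for some $j$, some $j$-large set is missed by $b$ classes of scale $j$ is at most
$$J\,2^n\,n^b\,e^{-b\sqrt n}=o(1).$$
Fix an outcome in which this does not occur, and add $m_0$ copies of the class consisting of the empty set and the singletons.

Every $j$-large set now contains a block from more than $m_j$ of the classes of scale $j$. We can therefore peel any $S\subseteq[n]$ using a previously unused class at every step. The classes left over contribute $\emptyset$, so $S$ is a union of one concept from each class.

The number of classes is at most $28n/\log n+Jb\le30n/\log n$. Take $n=\lfloor k\log k/30\rfloor$ and pad the list to length $k$ with copies of $\{\emptyset\}$. □

## 4 Acyclic patterns

**Theorem 6.** *Let $\mathcal F$ be an acyclic pattern on $p$ points. If $\mathcal C$ avoids $\mathcal F$, then for all $k\ge1$,*
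$$\mathrm{VCdim}(\mathcal C^{k\cup})\le(p-1)k.$$
*If $\mathcal F$ is connected, then for every $k$ some class avoiding $\mathcal F$ attains equality.*

The upper bound follows by applying the next lemma to the trace of $\mathcal C$ on a shattered set.

**Lemma 7.** *Let $\mathcal C$ be a class on a finite set $Y$ with $\mathcal C^{k\cup}=2^Y$. If $|Y|>(p-1)k$, then $\mathcal C$ contains every acyclic pattern on $p$ points.*

*Proof.* Let $\mathcal F$ be such a pattern, on the set $P$. The hypothesis forces $\emptyset$ and all singletons to be concepts, so only members with at least two points need attention. By adding two-point members between different components, we may assume that $\mathcal F$ is connected.

Choose $x_0\in P$. List the members with at least two points as $A_1,\dots,A_t$, in such a way that each $A_j$ meets
$$P_{j-1}=\{x_0\}\cup A_1\cup\cdots\cup A_{j-1}.$$
This is possible by connectedness, and $P_t=P$. By acyclicity, $A_j$ meets $P_{j-1}$ in exactly one point. The numbers $s_j=|A_j|-1$ therefore sum to $p-1$.

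We divide $Y$ into layers, working backward from $Y_t=Y$. Given $Y_j$, let $S_j$ be an inclusion-maximal subset of $Y_j$ that contains no concept with more than $s_j$ points, and let $Y_{j-1}=Y_j\setminus S_j$. The set $S_j$ is a union of $k$ concepts, each lying in $S_j$, so $|S_j|\le s_jk$. It follows that
$$|Y_0|\ge|Y|-(p-1)k>0 .$$
If $v\in Y_{j-1}$, then by maximality $S_j\cup\{v\}$ contains a concept with more than $s_j$ points. That concept must include $v$, along with at least $s_j$ points of $S_j$.

We now embed the pattern, working forward. Choose $\varphi(x_0)\in Y_0$. Suppose that $\varphi$ maps $P_{j-1}$ injectively into $Y_{j-1}$, and let $v$ be the image of the point in $A_j\cap P_{j-1}$. Choose a concept $C_j$ with
$$v\in C_j\subseteq S_j\cup\{v\},\qquad|C_j\cap S_j|\ge s_j,$$
and map the other $s_j$ points of $A_j$ to distinct points of $C_j\cap S_j$. Then $\varphi$ maps $P_j$ injectively into $Y_j$.

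The concept $C_j$ meets $\varphi(P_{j-1})$ only in $v$. It contains no point embedded after step $j$, because $C_j\subseteq Y_j$ and those points lie outside $Y_j$. Thus $C_j\cap\varphi(P)=\varphi(A_j)$ for every $j$. □

For the lower bound, suppose that $\mathcal F$ has a component with $q\ge2$ points. Take $k$ disjoint blocks of $q-1$ points each, and let the concepts be all subsets of single blocks. The $k$-fold union shatters all $(q-1)k$ points. An embedding of $\mathcal F$ would send each member, and hence each component, into a single block, so this class avoids $\mathcal F$. Taking $q=p$ completes the proof of Theorem 6, the case $p=1$ being trivial.

The same example is asymptotically optimal when $\mathcal F$ is disconnected.

**Theorem 8.** *Fix an acyclic pattern $\mathcal F$ whose largest component has $q$ points. The maximum of $\mathrm{VCdim}(\mathcal C^{k\cup})$ over classes avoiding $\mathcal F$ is $(q-1)k+O(\sqrt{k\log 2k})$, where the implied constant depends on $\mathcal F$.*

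*Proof.* Only the upper bound remains. Let $\mathcal F$ have $p$ points. Passing to a trace, assume that $\mathcal C$ is a class on $Y$ that avoids $\mathcal F$, with $\mathcal C^{k\cup}=2^Y$ and $|Y|=n\ge1$. Theorem 6 gives $n\le(p-1)k$.

Put $L=\sqrt{n\ln(n+1)}$ and draw $\lceil pL\rceil$ independent uniform points of $Y$. They miss a given concept of size at least $L$ with probability at most $e^{-pL^2/n}=(n+1)^{-p}$. There are at most $(n+1)^{p-1}$ concepts, so some set $N$ of at most $\lceil pL\rceil$ points meets every concept of size at least $L$.

Start with $Z=Y\setminus N$ and treat the components one at a time. The concepts lying in $Z$ form a class whose $k$-fold union is $2^Z$. If $|Z|>(q-1)k$, then Lemma 7 embeds the next component, with the members that it contains, using only points of $Z$ and concepts lying in $Z$. Delete these points and all points of these concepts from $Z$.

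Each concept used has fewer than $L$ points, so at most $p+|\mathcal F|L$ points are deleted in all. Concepts used for one component contain no embedded point of another. If every component could be embedded, then $\mathcal C$ would contain $\mathcal F$. At some stage, therefore, $|Z|\le(q-1)k$, and
$$n\le(q-1)k+\lceil pL\rceil+p+|\mathcal F|L .$$
□

## 5 Disjoint patterns

For disjoint patterns, both the classes and the patterns may vary.

**Theorem 9.** *For $i\in[k]$, let $\mathcal C_i$ avoid a disjoint pattern $\mathcal F_i$ on $p_i$ points. Then*
$$\mathrm{VCdim}(\mathcal C_1\vee\cdots\vee\mathcal C_k)\le\sum_{i=1}^k(p_i-1).$$
*If the members of each $\mathcal F_i$ cover its points, then some choice of the classes attains equality.*

The proof of Lemma 7 does not carry over, since the concepts that it selects could belong to different classes. We show instead that in each class, a few points meet all of the large concepts. Ding, Seymour and Winkler [5] bound transversals under related hypotheses by polynomials in the parameters, but we need an exact tradeoff.

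**Lemma 10.** *Let $s_1,\dots,s_t$ be positive integers with sum $p$, and let $\mathcal C$ be a class on a finite set $Y$. Suppose that for every $j\in[t]$ and every $N\subseteq Y$ with $|N|\le p-s_j$, some concept disjoint from $N$ has at least $s_j$ points. Then there are disjoint sets $Q_1,\dots,Q_t$ with $|Q_j|=s_j$ and concepts $C_1,\dots,C_t$ such that*
$$C_j\cap(Q_1\cup\cdots\cup Q_t)=Q_j\qquad\text{for all }j\in[t].$$

*Proof.* We use induction on $t$. For $t=1$, apply the hypothesis with $N=\emptyset$.

For $t>1$, consider all pairs $(C,j)$ with $C\in\mathcal C$ and $|C|\ge s_j$, and choose one that minimizes the excess $z=|C|-s_j$. Relabel so that $j=t$. Put $C_t=C$, choose $Q_t\subseteq C_t$ of size $s_t$, and define
$$\mathcal C'=\{D\setminus C_t:D\in\mathcal C,\ D\cap Q_t=\emptyset\}$$
on $Y\setminus C_t$.

Let $j<t$, and let $N\subseteq Y\setminus C_t$ have at most $p-s_t-s_j$ points. By hypothesis, some $D\in\mathcal C$ is disjoint from $N\cup Q_t$ and has at least $s_j$ points. The minimality of $z$ improves this to $|D|\ge s_j+z$. On the other hand, $D\cap C_t\subseteq C_t\setminus Q_t$ has at most $z$ points. Hence $|D\setminus C_t|\ge s_j$.

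Thus $\mathcal C'$ satisfies the hypothesis for $s_1,\dots,s_{t-1}$. Induction supplies sets $Q_1,\dots,Q_{t-1}$ disjoint from $C_t$. The accompanying concepts of $\mathcal C'$ come from concepts $C_1,\dots,C_{t-1}\in\mathcal C$ disjoint from $Q_t$, and these have the required traces. □

*Proof of Theorem 9.* Let $Y$ be a finite shattered set, and replace every class by its trace on $Y$. Since $\emptyset$ is a union of one concept from each class, every $\mathcal C_i$ contains $\emptyset$.

Fix $i$. The nonempty members of $\mathcal F_i$, together with a singleton for each uncovered point, partition the points of $\mathcal F_i$. Let $s_1,\dots,s_t$ be the sizes of the parts. The conclusion of Lemma 10 would make $\mathcal C_i$ contain $\mathcal F_i$, so its hypothesis fails for some $j$ and some set $N_i$. Writing $r_i=s_j-1$, we have
$$|N_i|+r_i\le p_i-1,$$
and every concept of $\mathcal C_i$ disjoint from $N_i$ has at most $r_i$ points.

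The set $Y\setminus\bigcup_iN_i$ is a union of one concept from each class, and each of these concepts is disjoint from every $N_i$. So this set has at most $\sum_ir_i$ points, and $|Y|\le\sum_i(p_i-1)$.

For equality, take disjoint blocks $B_i$ of size $p_i-1$ and let $\mathcal C_i=2^{B_i}$. If the members of $\mathcal F_i$ cover its points, then an embedding of $\mathcal F_i$ in $\mathcal C_i$ would have to map all $p_i$ points into $B_i$. □

Taking every $\mathcal F_i=\{\{1\},\{2\}\}$ recovers the theorem of Wenocur and Dudley. The three-point example in [6] is another case of equality. Its class $\{\emptyset,\{1\},\{2\},\{3\}\}$ avoids $\{\{1,2\}\}$, and its class $\{\emptyset,\{1\},\{2\},\{2,3\}\}$ avoids $\{\{1\},\{2\},\{3\}\}$, so Theorem 9 gives $1+2=3$.

## 6 Classification

For $1\le m\le k$, let $u_{\mathcal F}(k,m)$ be the maximum of $\mathrm{VCdim}(\mathcal C_1\vee\cdots\vee\mathcal C_k)$ over lists of classes that avoid $\mathcal F$ and of which at most $m$ are distinct.

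**Theorem 11.** *Let $\mathcal F$ be a pattern on $p$ points. The following hold for all $1\le m\le k$, with implied constants depending only on $\mathcal F$.*

1. *If $\mathcal F$ is disjoint, then $u_{\mathcal F}(k,m)\le(p-1)k$.*
2. *If $\mathcal F$ is acyclic but not disjoint, then $u_{\mathcal F}(k,m)=\Theta(k\log2m)$.*
3. *If $\mathcal F$ has a cycle, then $u_{\mathcal F}(k,m)=\Theta(k\log2k)$.*

*Proof.* Part 1 is contained in Theorem 9. In the other two parts, $p\ge2$, and the class consisting of $\emptyset$ and the singletons avoids $\mathcal F$. Hence $u_{\mathcal F}(k,m)\ge k$, which settles the lower bound in part 2 for bounded $m$ and in part 3 for bounded $k$.

For the upper bound in part 2, we combine Theorem 6 with the counting argument of van der Vaart and Wellner [14]. Suppose that the $i$th distinct class occurs $k_i$ times. Its $k_i$-fold union has VC dimension at most $d_i=(p-1)k_i$. Let $d=\sum_id_i=(p-1)k$. If $n\ge d$ points are shattered, then Sauer's lemma and the concavity of the logarithm give
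$$n\le\sum_id_i\log\frac{en}{d_i}\le d\log\frac{emn}d .$$
Therefore $n/d=O(\log2m)$.

For the lower bound in part 2, apply Theorem 2 to obtain $m$ disjoint classes whose unions shatter $\lfloor m\log m/30\rfloor$ points. Make $\lfloor k/m\rfloor$ copies of this system on disjoint sets of points, and for each $i$ merge the copies of the $i$th class. Each merged class is disjoint, so it avoids $\mathcal F$, and it contains $\emptyset$. A list of length $k$ in which every merged class occurs at least $\lfloor k/m\rfloor$ times shatters
$$\lfloor k/m\rfloor\,\lfloor m\log m/30\rfloor=\Omega(k\log2m)$$
points.

In part 3, a shattered set of size $n$ satisfies $2^n\le(n+1)^{(p-1)k}$, which gives the upper bound. The lower bound follows from Theorem 1, with $g$ the length of a cycle in $\mathcal F$. □

## 7 Discussion

The lower-bound classes depend very little on the pattern. Those of Theorem 1 avoid all patterns with a cycle of length at most $g$, and those of Theorem 2 avoid all patterns that are not disjoint. The classification therefore extends to a finite nonempty list of forbidden patterns. For a single class, the worst case is $O(k)$ if some pattern on the list is acyclic, and $\Theta(k\log k)$ otherwise. In particular, no such list produces an intermediate rate like $k\log\log k$. The corresponding statements for intersections follow by complementing every concept and every member.

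Theorem 6 has the same form as Chvátal's formula [3] for the Ramsey number of a tree versus a clique, and Stahl's extension to forests [13] suggests an exact version of Theorem 8. Let an acyclic pattern $\mathcal F$ have components of sizes $p_1\ge\cdots\ge p_c$. Take all subsets of single blocks, using one block of size $p_1+\cdots+p_i-1$ and $k-1$ blocks of size $p_i-1$. This class avoids $\mathcal F$, because the first $i$ components would all have to fit in the first block. Hence
$$u_{\mathcal F}(k,1)\ge\max_i\bigl(p_1+\cdots+p_{i-1}+(p_i-1)k\bigr).$$
We do not know whether equality always holds. The obstacle is that a concept used for one component may contain many points needed for the others.

For patterns with a cycle, we have determined only the order of growth. Theorem 1 shows that the coefficient of $k\log k$ is $\Theta(1/g)$ when all cycles of length at most $g$ are excluded. Its dependence on a single forbidden pattern remains open.
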